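# A Short Proof of the Stationarity and Moment Theorem for the Spatiotemporal E-GARCH Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meli Chrisko, Otto and Schmid (2025) state that their spatiotemporal E-GARCH model has a unique strictly stationary solution, and give six formulae for its first two moments under Gaussian innovations. This paper gives a short, self-contained proof of that theorem. Backward iteration yields existence and uniqueness, without covariance calculations. One application of the convexity of the exponential function yields the finiteness and the product form of all moments. Completing one square gives the closed forms. The six formulae are special cases of two identities valid at every order. One constant in the original statement has to be changed from 1/4 to 1/8, as a two-node example confirms.

**Keywords:** spatiotemporal E-GARCH, strict stationarity, mixed moments, convexity.

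## 1 Introduction

Large price changes cluster in time, and they also tend to occur together in related assets. The first feature is described by the ARCH and GARCH models of Engle (1982) and Bollerslev (1986). The second motivates their spatial counterparts, in which the volatility at a node depends on that of its neighbours (Otto, Schmid and Garthoff, 2018).

The sign of a shock matters as well as its size, which led Nelson (1991) to the exponential GARCH (E-GARCH) model. Meli Chrisko, Otto and Schmid (2025), henceforth MOS, combine this asymmetry with instantaneous spatial spillovers; see Meli Chrisko et al. (2026) for a forecasting study. The main result of MOS, their Theorem 2.1, describes the stationary solution and its first two moments. Their appendix contains the only proof of it that we know.

The closest earlier work concerns scalar models. Nelson (1991, Theorems 2.1 and 2.2) obtains stationarity and moments from a moving-average expansion of the log-volatility. The resulting infinite products are also treated by He, Teräsvirta and Malmsten (2002) and Francq and Zakoïan (2019, Chapter 4). Mukhoti and Ranjan (2016) compute Gaussian moments when the return shock is correlated with the current log-volatility.

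Like MOS, we use the moving-average expansion. The main simplification comes from bounding it by a *weighted average* of identically distributed variables. By convexity, the infinite past is then controlled by an exponential moment of a single innovation, so all moments follow in one step and no infinite product has to be estimated. The tools themselves are classical. Backward iteration is the usual method for linear recursions (Brandt, 1986; Bougerol and Picard, 1992), and Song (2026) applies it to another network log-volatility model. The convexity bound is a standard device, and a moment condition of the same form appears for log-GARCH models in Francq, Wintenberger and Zakoïan (2013, Proposition 3.1).

Section 2 recalls the model. Section 2.1 states the theorem, and Section 2.2 compares the proofs. Section 3 checks the corrected constant on an example, and Section 4 concludes. All proofs are in the Appendix.

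## 2 Model Specification

Consider locations $s_1,\dots,s_n$. Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be independent and identically distributed random vectors in $\mathbb R^n$, with mean zero and covariance matrix $\mathbf I$. Scalar functions act on vectors entry by entry, and $\odot$ is the entrywise product. The model of MOS is

$$
Y_t=\varepsilon_t\odot\sqrt{h_t}, \tag{2.1}
$$

$$
\ln h_t=\alpha_1+\rho_0\mathbf W_1g_t+\rho_1g_{t-1}+\lambda_0\mathbf W_2\ln h_t+\lambda_1\ln h_{t-1}, \tag{2.2}
$$

$$
g_t=g(\varepsilon_t)=\Theta\varepsilon_t+\xi\big(|\varepsilon_t|-E|\varepsilon_t|\big). \tag{2.3}
$$

Here $\alpha_1\in\mathbb R^n$, the weight matrices $\mathbf W_1,\mathbf W_2$ are fixed, and the other parameters are real. The restrictions $|\Theta|<\xi$ and $\xi=1$, which MOS adopt for invertibility and identification, are not needed.

A *solution* is a process $\{(Y_t,h_t)\}_{t\in\mathbb Z}$, with $h_t\in(0,\infty)^n$, that satisfies (2.1)–(2.3) almost surely. It is not assumed to be causal or to have any moments.

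When $\mathbf I-\lambda_0\mathbf W_2$ is invertible, put $\mathbf S=(\mathbf I-\lambda_0\mathbf W_2)^{-1}$ and $\mathbf A=\lambda_1\mathbf S$. In terms of $F_t=\ln h_t$, equation (2.2) is equivalent to

$$
F_t=\mathbf AF_{t-1}+\Delta_t,\qquad \Delta_t=\mathbf S\,(\alpha_1+\rho_0\mathbf W_1g_t+\rho_1g_{t-1}). \tag{2.4}
$$

### 2.1 Properties of the model

Write $\varrho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_i$ for the $i$th unit vector. For $k\in\mathbb N_0^n$, let $x^k=x_1^{k_1}\cdots x_n^{k_n}$. For $\varrho(\mathbf A)<1$, define

$$
\begin{aligned}
\mu&=(\mathbf I-\mathbf A)^{-1}\mathbf S\alpha_1=\big((1-\lambda_1)\mathbf I-\lambda_0\mathbf W_2\big)^{-1}\alpha_1,\\
\mathbf C_0&=\rho_0\mathbf S\mathbf W_1,\\
\mathbf C_v&=\mathbf A^v\mathbf C_0+\rho_1\mathbf A^{v-1}\mathbf S=\lambda_1^{v-1}\mathbf S^v\big(\rho_0\lambda_1\mathbf S\mathbf W_1+\rho_1\mathbf I\big),\qquad v\ge1 .
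\end{aligned} \tag{2.5}
$$

The rightmost expressions are those that appear in MOS.

**Theorem 2.1.** *Let $\varrho(\lambda_0\mathbf W_2)<1$ and $\varrho(\mathbf A)<1$.*

*a) The model has a strictly stationary solution, unique up to null sets, and*

$$
Y_t=\varepsilon_t\odot\exp\Big(\frac12\sum_{v=0}^\infty\mathbf A^v\Delta_{t-v}\Big). \tag{2.6}
$$

*b) If $\varepsilon_t\sim N(0,\mathbf I)$, then $\{Y_t\}$ has finite moments of all orders and is weakly stationary. For every $k\in\mathbb N_0^n$, with $u=k/2$,*

$$
E\big(Y_t^k\big)=e^{u'\mu}\;E\big(\varepsilon_1^k\,e^{u'\mathbf C_0g_1}\big)\;\prod_{v=1}^\infty E\big(e^{u'\mathbf C_vg_1}\big). \tag{2.7}
$$

*c) If in addition $\xi=0$, then, with $\mathbf V=\Theta^2\sum_{v\ge0}\mathbf C_v\mathbf C_v'$,*

$$
E\big(Y_t^k\big)=E\big((\varepsilon_1+\Theta\mathbf C_0'u)^k\big)\,\exp\big(u'\mu+\tfrac12u'\mathbf Vu\big). \tag{2.8}
$$

To recover the statement of MOS, take $k=e_i$, $k=2e_i$ and $k=e_i+e_j$. Then (2.7) becomes, factor for factor, their three general formulae. For (2.8), note that $E((\varepsilon_1+a)^k)$ equals $a_i$, $1+a_i^2$ and, if $i\ne j$, $a_ia_j$ in the three cases. Writing $\Theta\mathbf C_0=(b_{ij})$, we obtain

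$$
\begin{aligned}
E\big(Y_t(s_i)\big)&=\tfrac12b_{ii}\exp\big(\tfrac12\mu_i+\tfrac18V_{ii}\big),\\
E\big(Y_t(s_i)^2\big)&=(1+b_{ii}^2)\exp\big(\mu_i+\tfrac12V_{ii}\big),\\
E\big(Y_t(s_i)Y_t(s_j)\big)&=\tfrac14(b_{ii}+b_{ji})(b_{ij}+b_{jj})\exp\big(\tfrac12(\mu_i+\mu_j)+\tfrac18(e_i+e_j)'\mathbf V(e_i+e_j)\big).
\end{aligned} \tag{2.9}
$$

Expanding $\mathbf V$ gives their three formulae for $\xi=0$, with one exception. In the last formula, MOS print $1/4$ instead of $1/8$ in the exponents of the factors with $v\ge1$. Section 3 shows that the printed version is false.

The proof needs less than the theorem assumes. The condition $\varrho(\lambda_0\mathbf W_2)<1$ only ensures that $\mathbf S$ exists. In part b), normality enters only through

$$
E\big(e^{r\|\varepsilon_1\|}\big)<\infty\quad\text{for all }r>0. \tag{2.10}
$$

Part b) therefore holds for every innovation law satisfying (2.10), even if the entries of $\varepsilon_t$ are dependent.

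As in the proof of MOS, stationarity of a solution includes stationarity of the volatility. One could instead require it of the observations alone. The following supplement, which is not used in the proof of Theorem 2.1, shows that uniqueness also holds under that reading.

**Proposition 2.2.** *Under the assumptions of Theorem 2.1 a), every solution for which $\{Y_t\}$ is strictly stationary coincides almost surely with the solution given there.*

### 2.2 Comparison with earlier proofs

The two proofs share the expansion (A.1) below and the use of independence over time. The other steps compare as follows.

| Step | MOS | This paper |
|---|---|---|
| Stationary solution | Second-order theory of a vector autoregression with correlated noise; autocovariances as three matrix series | Backward iteration |
| Finite moments; expectation of the infinite product | Asserted from the existence of the Gaussian moment generating function | Both proved by the inequality (A.3) |
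| General moment formulae | Three separate calculations | One calculation, for all orders |
| Closed forms for $\xi=0$ | Seven Gaussian integrals and six substitutions | One completed square |

The shorter argument also settles two points that the original proof does not argue. It proves uniqueness among solutions that may have no moments, and it justifies passing the expectation through the infinite product.

One could instead adapt the scalar theory, which estimates the factors $E(e^{bg(\varepsilon)})$ as $b\to0$ in order to show that their product converges. Such estimates are useful for Nelson's more general, square-summable coefficients. For the geometrically decaying coefficients of this model, (A.3) makes them unnecessary.

## 3 A two-node example

Take $n=2$ and

$$
\mathbf W_1=\mathbf W_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \alpha_1=0,\qquad \lambda_0=\lambda_1=\xi=0,\qquad \rho_0=\rho_1=\Theta=1 .
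$$

Then $\ln h_t=\mathbf W_1\varepsilon_t+\varepsilon_{t-1}$, so

$$
Y_t(s_1)Y_t(s_2)=\prod_{i=1}^2\varepsilon_t(s_i)\,e^{\varepsilon_t(s_i)/2}\,e^{\varepsilon_{t-1}(s_i)/2}.
$$

For Gaussian innovations, the four variables involved are independent, and the expectation is

$$
\big(\tfrac12e^{1/8}\cdot e^{1/8}\big)^2=\tfrac14e^{1/2}.
$$

Here $\mathbf C_0=\mathbf W_1$, $\mathbf C_1=\mathbf I$ and $\mathbf C_v=\mathbf 0$ for $v\ge2$. Thus $\mathbf V=2\mathbf I$, and (2.9) gives the same value. The closed form printed in MOS gives $\tfrac14e^{3/4}$. Their general formula for the cross moment is correct; the slip occurs only in its evaluation at $\xi=0$.

## 4 Conclusion and directions for future research

The stationarity and moment theorem for the spatiotemporal E-GARCH model follows from backward iteration, one convexity inequality and one completed square. The same argument gives mixed moments of every order, and the product formula holds for all innovation laws satisfying (2.10).

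For heavier tails, the convexity bound need not be sharp, because it discards the directions of the vectors $\mathbf C_v'u$. It would be useful to know how the network structure determines which moments are finite in that case.

## Appendix: Proofs

**Proof of Theorem 2.1.** Fix $q$ with $\varrho(\mathbf A)<q<1$. The spectral radius formula gives $\|\mathbf A^v\|=O(q^v)$, and hence $\|\mathbf C_v\|=O(q^v)$.

**a)** Since $E\sum_v\|\mathbf A^v\|\,\|g_{t-v}\|<\infty$, the three series obtained by inserting the definition of $\Delta_{t-v}$ into $\sum_v\mathbf A^v\Delta_{t-v}$ converge absolutely, almost surely. Collecting the coefficient of each $g_{t-v}$ and using (2.5) gives

$$
F_t:=\sum_{v=0}^\infty\mathbf A^v\Delta_{t-v}=\mu+\sum_{v=0}^\infty\mathbf C_v\,g_{t-v}. \tag{A.1}
$$

Splitting off the term $v=0$ of the first series shows that $F_t$ solves (2.4). The resulting pair $(Y_t,h_t)$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, so it is strictly stationary.

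Conversely, every solution $\tilde F_t$ of (2.4) satisfies

$$
\tilde F_t=\sum_{v=0}^{m-1}\mathbf A^v\Delta_{t-v}+\mathbf A^m\tilde F_{t-m},\qquad m\ge1 .
$$

If $\{\tilde F_t\}$ is strictly stationary, the last term has the law of $\mathbf A^m\tilde F_0$, so it tends to zero in probability. Hence $\tilde F_t=F_t$ almost surely.

**b)** Fix any $k\in\mathbb N_0^n$ and any $u\in\mathbb R^n$, and let

$$
Z_m=\varepsilon_t^k\exp\Big(\sum_{v=0}^mu'\mathbf C_vg_{t-v}\Big).
$$

By (A.1), $Z_m\to\varepsilon_t^k\,e^{u'(F_t-\mu)}$ almost surely. By independence,

$$
E(Z_m)=E\big(\varepsilon_1^k\,e^{u'\mathbf C_0g_1}\big)\prod_{v=1}^mE\big(e^{u'\mathbf C_vg_1}\big). \tag{A.2}
$$

The weights $w_v=(1-q)q^v$, $v\ge0$, sum to one, and $\|\mathbf C_v'u\|\le c\,w_v$ for some constant $c$. Convexity of the exponential function therefore gives, for all $m$,

$$
|Z_m|\le|\varepsilon_t^k|\exp\Big(\sum_{v=0}^\infty w_v\,c\|g_{t-v}\|\Big)\le\sum_{v=0}^\infty w_v\,|\varepsilon_t^k|\,e^{c\|g_{t-v}\|}. \tag{A.3}
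$$

The expectation of $|\varepsilon_t^k|\,e^{c\|g_{t-v}\|}$ is finite, because $g$ grows at most linearly and the normal law satisfies (2.10). It also has the same value for all $v\ge1$. The right-hand side of (A.3) is thus integrable, and dominated convergence in (A.2) yields

$$
E\big(\varepsilon_t^k\,e^{u'F_t}\big)=e^{u'\mu}\,E\big(\varepsilon_1^k\,e^{u'\mathbf C_0g_1}\big)\prod_{v=1}^\infty E\big(e^{u'\mathbf C_vg_1}\big),
$$

where the variable on the left is integrable. The case $k=0$ shows that the product has a finite positive limit for every $u$. The case $u=k/2$ is (2.7), since $Y_t^k=\varepsilon_t^k\,e^{k'F_t/2}$. Being strictly stationary with finite second moments, $\{Y_t\}$ is weakly stationary.

**c)** Let $\varphi$ be the $N(0,\mathbf I)$ density. Completing the square gives $e^{a'x}\varphi(x)=e^{\|a\|^2/2}\varphi(x-a)$. Hence, for every polynomial $p$,

$$
E\big(p(\varepsilon_1)\,e^{a'\varepsilon_1}\big)=e^{\|a\|^2/2}\,E\big(p(\varepsilon_1+a)\big).
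$$

If $\xi=0$, then $u'\mathbf C_vg_1=a_v'\varepsilon_1$ with $a_v=\Theta\mathbf C_v'u$. Apply the identity to each expectation on the right of (2.7), with $p(x)=x^k$ for $v=0$ and $p=1$ for $v\ge1$. Since $\sum_{v\ge0}\|a_v\|^2=u'\mathbf Vu$, this gives (2.8). $\square$

**Proof of Proposition 2.2.** Let $(\tilde Y_t,\tilde h_t)$ be a solution with $\{\tilde Y_t\}$ strictly stationary. Let $Y_t$ and $F_t$ be as in (2.6) and (A.1). The difference $D_t=\ln\tilde h_t-F_t$ satisfies $D_t=\mathbf AD_{t-1}$.

Let $d$ be the degree of the minimal polynomial of $\mathbf A$. Then $\mathbf I,\mathbf A,\dots,\mathbf A^{d-1}$ form a basis of the span of all powers of $\mathbf A$. Write $\mathbf A^m=\sum_{j=0}^{d-1}c_{mj}\mathbf A^j$. Since $\mathbf A^m\to\mathbf 0$, each coordinate $c_{mj}$ tends to zero as $m\to\infty$. For fixed $t$ and $i$, the relation $D_t=\mathbf A^mD_{t-m}$ gives

$$
D_t(s_i)=\sum_{j=0}^{d-1}c_{mj}\,D_{t-m+j}(s_i).
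$$

Let $B_m$ be the event that $\varepsilon_{t-m+j}(s_i)\ne0$ for all $0\le j<d$. Put $\ell(y)=\ln y^2$ for $y\ne0$, and $\ell(0)=0$. On $B_m$, equation (2.1) gives

$$
D_{t-m+j}(s_i)=\ell\big(\tilde Y_{t-m+j}(s_i)\big)-\ell\big(Y_{t-m+j}(s_i)\big).
$$

Each of the two variables on the right has a law that does not depend on $m$. Therefore $\mathbf 1_{B_m}D_t(s_i)\to0$ in probability, and so almost surely along a subsequence of $m=d,2d,3d,\dots$.

Along this subsequence the events $B_m$ are independent. Their common probability $P(\varepsilon_1(s_i)\ne0)^d$ is positive, because $\varepsilon_1(s_i)$ has variance one. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. Hence $D_t(s_i)=0$ almost surely. $\square$
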